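\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\qedstar}{\hfill $\star$}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\abox}{\mathcal{A}_{\mathrm{box}}}
\newcommand{\aenum}{\mathcal{A}_{\mathrm{enum}}}
\newcommand{\scZ}{\mathcal{Z}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\bz}{\bs{z}}
\newcommand{\by}{\bs{y}}
\newcommand{\bk}{\bs{k}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bT}{\bs{T}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bnu}{\bs{\nu}}
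\newcommand{\bLam}{\bs{\Lambda}}

\title{\LARGE \bf Learning by Enclosure: \\ Two-Sided Risk Estimates \\ Follow a Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garatti and Campi proved that the risk of a learning algorithm based on preferent compression is at most $\bk/N+O(1/\sqrt N)$, where $\bk$ is the complexity. We ask whether some statistic of the data locates the risk \emph{from both sides} at this law-of-large-numbers rate. We settle the question for hull algorithms, a family that includes the convex hull, the linear span and the smallest enclosing box. On problems whose complexity is at most $d\le N/2$, the best accuracy that can be guaranteed at confidence $1-\delta$ is
$$
\Theta\left(\frac1N\,\min\left\{d,\ \frac{d^{3/4}}{\sqrt\delta}\right\}\right),\qquad e^{-d}\le\delta\le 0.4 .
$$
The fraction of support examples attains this accuracy for every hull algorithm, with no non-degeneracy assumption, and no function of the data does better for the box. Hence the law-of-large-numbers rate can be guaranteed exactly when $d=O(N^{2/3})$, and the optimal rate is $N^{-1/4}$ when $d$ is proportional to $N$. For boxes in dimension $N^2$ and arbitrary distributions, the optimal rate is $\sqrt{\ln N/N}$, so the logarithm that Garatti and Campi removed from the one-sided bound is unavoidable in two-sided estimates. We also show that, without the monotonicity of hulls, no estimator need improve on the trivial order $d/N$.
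\end{abstract}

\section{Introduction}

The relative frequency of a fixed event in $N$ independent trials does two things. Increased by $O(1/\sqrt N)$, it bounds the probability of the event from above. Decreased by the same amount, it bounds that probability from below. The first fact certifies safety, and the second shows that the certificate is not wasteful.

In machine learning, the event of interest is the failure of a hypothesis built from the data, and its probability is the \emph{risk}. Here the two facts must be studied separately. Upper bounds are well understood for compression schemes, \cite{LW86}, that have the property known as \emph{stability} or \emph{preference}, \cite{BHMZ20,HK21,CG23}. They are functions of an observable \emph{complexity} $\bk$, and the bound of \cite{CG23} was shown to be tight in \cite{PT26}.\footnote{Random quantities are written in boldface.} Our starting point is the paper \cite{GC26} of Garatti and Campi, which proves that $\bk/N+O(1/\sqrt N)$ is always a valid upper bound. In this one-sided sense, learning has no effect on the rate.

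Lower bounds on the risk in terms of $\bk$ need further assumptions, such as non-degeneracy, \cite{GC22}, or non-associativity and non-concentrated mass, \cite{CG23}. Such assumptions fail for algorithms as simple as the smallest box containing a sample of binary vectors, and $\bk/N$ can then be far above the risk. Some other statistic might still be accurate. The strongest improvement of \cite{GC26} that one could hope for is therefore a certificate, computed from all the data and tailored to the algorithm, that is valid and lies within $O(1/\sqrt N)$ of the true risk.

We determine how close one can come to this for \emph{hull algorithms}. These enclose the data in a set that can only grow as data are added, as does the convex hull used in \cite[Section 3.1]{GC26}. If the complexity is at most $d\le N/2$, the risk is $O(d/N)$, and an independent test set of size $N$ would measure it to within $O(d^{1/2}/N)$. We prove that the training set measures it to within $O(d^{3/4}/N)$, and in general no better. The gain over the trivial order $d/N$ is thus the fourth root of the complexity. We also find the exact dependence on $\delta$, which is polynomial rather than logarithmic.

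The estimator that attains this rate is the leave-one-out estimator, which goes back to Good and Turing, \cite{Good53}. Its mean-square error was related to the stability of the algorithm in \cite{RW78,DW79}, and related estimators for random hulls are studied in \cite{LM25,CDH25}. The new ingredient in our upper bound is that small complexity forces a hull algorithm to be stable at \emph{every} sample size $N\ge2d$.

Earlier lower bounds are of two kinds. Those in \cite{KR99,NUW25} concern cross-validation. Those of Gastpar, Nachum, Shafer and Weinberger, \cite{GNSW23,GNSW24}, apply, like ours, to all estimators, and give a constant error for certain unstable algorithms in overparameterized settings. See also \cite{FKRTT26} for a general framework for estimating the probability of data-dependent events. To our knowledge, the optimal rate for hull algorithms was not known.

Section \ref{sec:setup} introduces hull algorithms and formulates the problem. Section \ref{sec:results} states the results and compares them with the regimes of \cite{GC26}. The main proofs are in Section \ref{sec:proofs}, and the remaining ones are in the appendices.

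\section{Hull algorithms and two-sided risk evaluation}
\label{sec:setup}

\subsection{Notation}

Examples belong to a measurable space $\scZ$. A hypothesis is identified with the set of examples for which it is appropriate. An algorithm $\algo$ thus maps each finite multiset $U$ of examples, the empty one included, to a set $\algo(U)\subseteq\scZ$. We write $\algo(U,z)$ when one example $z$ is added to $U$. The relation $z\in\algo(z_1,\ldots,z_n)$ is assumed to be jointly measurable.

The examples $\bz_1,\bz_2,\ldots$ are independent with common distribution $P$, and $\bU_n$ is the multiset of the first $n$. The risk after $n$ examples is
$$
\bR_n=P\big(\scZ\setminus\algo(\bU_n)\big).
$$
The training set is $\bU_N$. The binomial distribution is denoted by $\Bin(n,p)$.

\subsection{Hulls, complexity and support examples}

We consider two properties, each required for all $U$ and $z$.

\begin{property}[consistency]
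\label{consistency}
Every element of $U$ belongs to $\algo(U)$. If $z\in\algo(U)$, then $\algo(U,z)=\algo(U)$. \qedstar
\end{property}

\begin{property}[monotonicity]
\label{monotonicity}
$\algo(U)\subseteq\algo(U,z)$. \qedstar
\end{property}

An algorithm with both properties is a \emph{hull algorithm}. Examples are the convex hull, the linear span, the smallest polytope with prescribed facet normals and, in general, the smallest member containing $U$ of an intersection-closed family, \cite{HSW90}. We write $\abox^D$ for the smallest closed axis-parallel box in $\mathbb R^D$. On $\{0,1\}^D$, this is the elimination rule for learning a conjunction from positive examples, \cite{Val84}.

Let $\algo$ be consistent. Say that $V\subseteq U$ \emph{generates} $U$ if $\algo(V)=\algo(U)$. Adding examples one at a time shows that
\begin{equation}
\label{eq:between}
V\text{ generates }U\text{ and }V\subseteq W\subseteq U\quad\Longrightarrow\quad W\text{ generates }U .
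\end{equation}
Fix a total order on multisets in which smaller cardinalities come first, and let $\co(U)$ be the first multiset that generates $U$. By \eqref{eq:between}, $\co(W)=\co(U)$ whenever $\co(U)\subseteq W\subseteq U$. This is the preference property, and $\algo$ itself is a reconstruction function. There are no training errors, so the complexity of \cite{GC26} is $\bk=|\co(\bU_N)|$. The main result of that paper then reads as follows.

\begin{theorem}[Garatti and Campi, \cite{GC26}]
\label{th:GC}
For a consistent algorithm and any $\delta\in(0,1)$,
$$
\Pr\left\{\bR_N\le\frac{\bk}{N}+\frac{\max\{1,2\ln(1/\delta)\}}{\sqrt N}\right\}\ge1-\delta .
$$
\qedstar
\end{theorem}

As in \cite[Section 3.1]{GC26}, we classify problems by the complexity that the algorithm has under the distribution at hand. Say that $(\algo,P)$ has \emph{complexity at most $d$} if $|\co(\bU_n)|\le d$ almost surely for every $n$. This holds, for instance, whenever $P$ is supported on at most $d$ points.

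An \emph{estimator} is any measurable function $\bT=T(\bz_1,\ldots,\bz_N)$. It may depend on $\algo$, $N$, $d$ and $\delta$, and its computational cost is unrestricted.

\begin{definition}[optimal accuracy]
$\acc_{N,\delta}(\algo,d)$ is the infimum of the numbers $x\ge0$ for which some estimator satisfies
$$
\Pr\{|\bT-\bR_N|>x\}\le\delta
$$
for every $P$ such that $(\algo,P)$ has complexity at most $d$. When all distributions are allowed, we write $\acc_{N,\delta}(\algo)$. \qedstar
\end{definition}

This quantity also limits one-sided certificates. Suppose that an upper bound is valid with probability $1-\delta/2$, and exceeds the risk by at most $x$ with probability $1-\delta/2$. Subtracting $x/2$ from it gives an estimator, so $x$ is at least twice the optimal accuracy.

Finally, $\bz_i$ is a \emph{support example} if it lies outside the hypothesis built from the other $N-1$ training examples. Let $\bs s$ be the number of support examples. By \eqref{eq:between}, no generating multiset can leave out a support example, so $\bs s\le\bk$.

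\section{Optimal rates for two-sided estimates}
\label{sec:results}

Theorems \ref{th:upper} and \ref{th:lower} together form the main result. Throughout, $c>0$ is an absolute constant. We have not tried to optimize constants.

\begin{theorem}
\label{th:upper}
Let $\algo$ be a hull algorithm, and let $(\algo,P)$ have complexity at most $d$, where $1\le d\le N/2$. Then
\begin{equation}
\label{eq:mse}
\E\left[\Big(\frac{\bs s}{N}-\bR_N\Big)^2\right]\le\frac{64\,d^{3/2}}{N^2}.
\end{equation}
Moreover, for $e^{-d}\le\delta<1$,
\begin{equation}
\label{eq:interval}
\Pr\left\{\Big|\frac{\bs s}{N}-\bR_N\Big|\le\frac8N\min\Big\{d,\frac{d^{3/4}}{\sqrt\delta}\Big\}\right\}\ge1-\delta .
\end{equation}
\qedstar
\end{theorem}

\begin{theorem}
\label{th:lower}
For $2\le d\le N/2$, $D\ge2^d$ and $0<\delta\le0.4$,
$$
\acc_{N,\delta}(\abox^D,d)\ \ge\ \frac cN\min\Big\{d,\frac{d^{3/4}}{\sqrt\delta}\Big\}.
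$$
The bound holds already for distributions supported on at most $d$ points of $\{0,1\}^D$. \qedstar
\end{theorem}
{\bf Proof.} See Section \ref{sec:proofs} for both theorems. \qed\\

When no bound $d$ is known, a one-sided certificate computed on part of the data can take its place.

\begin{theorem}
\label{th:posterior}
Let $\algo$ be a hull algorithm, let $P$ be arbitrary, and write $N=m+\ell$ with $\ell\ge3$. Let $\bar{\bs\rho}\in[0,1]$ be a function of $\bU_m$ with $\Pr\{\bR_m\le\bar{\bs\rho}\}\ge1-\delta'$. Let $\bs s'$ be the number of support examples among $\bz_{m+1},\ldots,\bz_N$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta-\delta'$,
$$
\Big|\frac{\bs s'}{\ell}-\bR_N\Big|\le\frac{\sigma(\bar{\bs\rho})}{\sqrt\delta},
\qquad\text{where}\quad
\sigma(\rho)^2=\frac\rho\ell+\frac{3\rho^{3/2}}{\sqrt{(\ell-2)(1-\rho)}}
$$
and $\sigma(1)=\infty$. \qedstar
\end{theorem}

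One may take for $\bar{\bs\rho}$ the bound of Theorem \ref{th:GC}, truncated at $1$, or that of \cite{CG23}. The hypothesis being evaluated is still the one trained on all $N$ examples.

For boxes with no restriction on the complexity, the rate is governed by the dimension.

\begin{theorem}
\label{th:dimension}
For $D\ge N\ge1$ and $0<\delta\le0.4$,
$$
c\,\min\left\{1,\sqrt{\frac{\ln(eD/N)}{N}}\right\}\ \le\ \acc_{N,\delta}(\abox^D)\ \le\ 10\sqrt{\frac{\ln(eD/N)}{N\delta}} .
$$
The upper bound is achieved by $\bs s/N$. \qedstar
\end{theorem}
{\bf Proof.} See Section \ref{sec:proofs} for both theorems. \qed\\

The box in Theorem \ref{th:lower} lives in a very high dimension. This is not needed for the optimality of \eqref{eq:mse}. The linear span in $\mathbb R^d$, whose complexity is at most $d$ under every distribution, is enough.

\begin{theorem}
\label{th:span}
Let $\algo$ be the linear span in $\mathbb R^d$, with $2\le d\le N/2$. For every estimator there is a distribution under which
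$$
\Pr\left\{|\bT-\bR_N|\ge\frac{d}{4N}\right\}\ge\frac{1}{30\sqrt d}.
$$
Hence the minimax mean-square error for this algorithm is $\Theta(d^{3/2}/N^2)$. \qedstar
\end{theorem}
{\bf Proof.} See Appendix \ref{app:span}.\footnote{For the span, this matches \eqref{eq:interval} when $\delta<1/(30\sqrt d)$. We do not determine its optimal accuracy at a fixed $\delta$.} \qed\\

Lastly, monotonicity cannot be removed from Theorem \ref{th:upper}. Consider learning by enumeration. An example is a finite set of positive integers, which lists the hypotheses it refutes, and the first unrefuted hypothesis is selected. Formally, $i(U)$ is the least positive integer that belongs to no member of $U$, and $\aenum(U)=\{z:\ i(U)\notin z\}$. This algorithm is consistent.

\begin{theorem}
\label{th:enum}
For $2\le d\le N/2$ and $e^{-d}\le\delta\le1/8$,
$$
\frac{cd}{N}\le\acc_{N,\delta}(\aenum,d)\le\frac{8d}{N}.
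$$
The upper bound is achieved by the constant estimator $\bT=0$. \qedstar
\end{theorem}
{\bf Proof.} See Appendix \ref{app:enum}. \qed

\subsection{From one side to two: where the rate is lost}

In \cite{GC26}, the empirical risk keeps the law-of-large-numbers rate as long as the complexity exceeds the number of training errors by $O(\sqrt N)$, while the upper bound based on $\bk/N$ keeps it always. Two-sided estimates have a second threshold, at $N^{2/3}$. Fix $\delta\le0.4$ and consider hull algorithms, whose empirical risk is zero.

\medskip\noindent
\textbf{Case 1: $d=O(\sqrt N)$}

The empirical risk, $\bk/N$ and $\bs s/N$ are all within $O(1/\sqrt N)$ of the risk. This already follows from Theorem \ref{th:GC}. \qedstar

\medskip\noindent
\textbf{Case 2: $d/\sqrt N\to\infty$ and $d=O(N^{2/3})$}

The first two statistics can now be wrong by $\Theta(d/N)$. Take the box. If $P$ is uniform on $d$ coordinate vectors, then all of them are observed with probability tending to one, so $\bk=d$ and $\bR_N=0$. If instead $d-1$ coordinate vectors have mass $1/N$ each and the origin has the rest, then the risk is close to $d/(eN)$, although the empirical risk is zero. By Theorem \ref{th:upper}, $\bs s/N$ still has accuracy $O(1/\sqrt N)$. In this range, $\bk/N$ can be replaced by $\bs s/N$ in Theorem \ref{th:GC} without changing the order of the margin in $N$. \qedstar

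\medskip\noindent
\textbf{Case 3: $d/N^{2/3}\to\infty$ and $d\le N/2$}

By Theorem \ref{th:lower}, no statistic guarantees accuracy $O(1/\sqrt N)$. When $d$ is proportional to $N$, the optimal rate is $N^{-1/4}$. \qedstar

\medskip\noindent
\textbf{Case 4: unrestricted complexity}

For boxes in dimension $D=N^2$, Theorem \ref{th:dimension} gives the optimal rate $\sqrt{\ln N/N}$. As $D$ ranges from $N$ to $e^N$, every rate between $1/\sqrt N$ and a constant occurs. \qedstar

\medskip
Theorem \ref{th:GC} holds in all four cases. In the last two, the gap between a valid certificate and the true risk can be of larger order than the margin in that theorem, and no better use of the data can remove it.

\section{Proofs of Theorems \ref{th:upper}--\ref{th:dimension}}
\label{sec:proofs}

We will use the following standard inequality, proved in Appendix \ref{app:binomial}:
\begin{equation}
\label{eq:binomial}
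\max_j\Pr\{\Bin(n,p)=j\}\le\frac1{\sqrt{np(1-p)}} .
\end{equation}

\subsection{Upper bounds}

For a hull algorithm, $\bR_n$ is nonincreasing in $n$. Put
$$
r_n=\E[\bR_n],\qquad q_n=\E[\bR_n^2],\qquad\Delta_n=r_n-r_{n+1}.
$$
Let $\by,\by'$ be two further independent examples. By monotonicity,
\begin{equation}
\label{eq:Delta}
\Delta_n=\Pr\{\by'\notin\algo(\bU_n),\ \by'\in\algo(\bU_n,\by)\}.
\end{equation}
On this event, consistency forces $\by\notin\algo(\bU_n)$. The event that both $\by$ and $\by'$ lie outside $\algo(\bU_n)$ has probability $q_n$. Removing from it the event in \eqref{eq:Delta} gives
\begin{equation}
\label{eq:bn}
b_n:=\Pr\{\by\notin\algo(\bU_n),\ \by'\notin\algo(\bU_n,\by)\}=q_n-\Delta_n .
\end{equation}

The first lemma is the classical expansion of the leave-one-out error, \cite{RW78,DW79}, specialized to hulls.

\begin{lemma}
\label{lem:loo}
For a hull algorithm and $N\ge2$,
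$$
\E\left[\Big(\frac{\bs s}{N}-\bR_N\Big)^2\right]\le\frac{r_{N-1}}{N}+\Delta_{N-2}+2\Delta_{N-1}.
$$
\qedstar
\end{lemma}
{\bf Proof.} Let $\bs\chi_i$ be the indicator that $\bz_i$ is a support example. Then $\E[\bs\chi_i]=r_{N-1}$ and $\E[\bs\chi_i\bR_N]=b_{N-1}$. For $i\ne j$, monotonicity gives
$$
\E[\bs\chi_i\bs\chi_j]=\Pr\{\by\notin\algo(\bU_{N-2},\by'),\ \by'\notin\algo(\bU_{N-2},\by)\}\le b_{N-2}.
$$
The mean-square error is therefore at most $r_{N-1}/N+b_{N-2}-2b_{N-1}+q_N$. By \eqref{eq:bn}, this equals
$$
\frac{r_{N-1}}N+(q_{N-2}-q_{N-1})+(q_N-q_{N-1})-\Delta_{N-2}+2\Delta_{N-1}.
$$
To finish, use $q_N\le q_{N-1}$ and $q_{N-2}-q_{N-1}\le2\Delta_{N-2}$. \qed\\

The sum of the $\Delta_n$ telescopes, so they are small on average. We need a bound at each $n$. It comes from the fact that the number of examples that matter to the algorithm is random, even though the sample size is not.

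\begin{lemma}
\label{lem:slope}
For a hull algorithm with $\rho=P(\scZ\setminus\algo(\emptyset))<1$, and for $n\ge1$,
$$
\Delta_n\le\frac{\rho^{3/2}}{\sqrt{n(1-\rho)}} .
$$
\qedstar
\end{lemma}
{\bf Proof.} The case $\rho=0$ is trivial. An example in $\algo(\emptyset)$ lies in every hypothesis, so deleting it has no effect. Let $g(j)$ be the expected risk, under $P$, of the hull of $j$ independent examples drawn from $P$ conditioned on the complement of $\algo(\emptyset)$. The function $g$ is nonnegative and nonincreasing, and $g(0)=\rho$. With $\bs X\sim\Bin(n,\rho)$,
$$
r_n=\E[g(\bs X)],\qquad r_{n+1}=(1-\rho)\E[g(\bs X)]+\rho\,\E[g(\bs X+1)].
$$
Hence
$$
\Delta_n=\rho\sum_j\Pr\{\bs X=j\}\big(g(j)-g(j+1)\big)\le\rho^2\max_j\Pr\{\bs X=j\},
$$
and \eqref{eq:binomial} applies. \qed\\

\noindent{\bf Proof of Theorem \ref{th:posterior}.} Condition on $\bU_m$. The map
\begin{equation}
\label{eq:conditional}
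W\longmapsto\algo(\bU_m\cup W)
\end{equation}
is a hull algorithm, and its risk at $W=\emptyset$ is $\bR_m$. When it is applied to $\bz_{m+1},\ldots,\bz_N$, it has risk $\bR_N$ and exactly $\bs s'$ support examples. Lemmas \ref{lem:loo} and \ref{lem:slope} give
$$
\E\big[(\bs s'/\ell-\bR_N)^2\mid\bU_m\big]\le\sigma(\bR_m)^2 .
$$
By Markov's inequality, the error is at most $\sigma(\bR_m)/\sqrt\delta$ with probability at least $1-\delta$. Since $\sigma$ is increasing, a union bound completes the proof. \qed\\

The next lemma supplies the moments needed for Theorem \ref{th:upper}. Part (a) is the sampling lemma of \cite{GW01}, and part (b) is a form of the counting argument in \cite{Berger25,PT26}.

\begin{lemma}
\label{lem:moments}
Let $\algo$ be consistent, and let $(\algo,P)$ have complexity at most $d$, with $d\ge1$.
\begin{itemize}
\item[(a)] $\E[\bR_n]\le d/(n+1)$ for $n\ge0$.
\item[(b)] $\E[(1-\bR_m)^{-j}]\le\binom mj\big/\binom{m-d}j$ for $1\le j\le m-d$.
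\item[(c)] If $d\le N/2$, then $\Pr\{\bR_N>8d/N\}\le e^{-d}$.
\item[(d)] If $\algo$ is a hull algorithm, then $q_m\le6d^2/m^2$ for $m\ge1$. \qedstar
\end{itemize}
\end{lemma}
{\bf Proof.} (a) Among $n+1$ examples, at most $d$ are support examples, and each is one with probability $\E[\bR_n]$.

(b) For a set $I$ of $j$ indices, let $F_I$ be the event that the examples with indices outside $I$ generate $\bU_m$. Let $\bR^I$ be the risk of the hypothesis built from those examples. Given them, $F_I$ has probability $(1-\bR^I)^j$, and on $F_I$ we have $\bR_m=\bR^I$. Thus $\E[\mathbf 1_{F_I}(1-\bR_m)^{-j}]\le1$. Now sum over $I$. By \eqref{eq:between}, at least $\binom{m-d}j$ of the events $F_I$ occur.

(c) Take $j=\lceil N/4\rceil$. For $i<d$ we have $j/(N-i)\le(N+3)/(2N+4)\le5/8$. Therefore
$$
\frac{\binom Nj}{\binom{N-d}j}=\prod_{i=0}^{d-1}\frac{N-i}{N-i-j}\le\Big(\frac83\Big)^d\le e^d .
$$
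By (b) and Markov's inequality, $\Pr\{\bR_N>x\}\le e^{d-xN/4}$. Take $x=8d/N$.

(d) The quantity $(n+1)b_n$ is the expectation of $\bR_{n+1}$ times the number of support examples of $\bU_{n+1}$. So $b_n\le d^2/((n+1)(n+2))$ by (a). Put $m_0=\lfloor m/2\rfloor$. Since $q_n$ is nonincreasing, \eqref{eq:bn} gives
$$
q_m\le\frac1{m-m_0}\sum_{n=m_0}^{m-1}(b_n+\Delta_n)\le\frac{d^2}{(m_0+1)(m+1)}+\frac{d}{(m_0+1)(m-m_0)}\le\frac{6d^2}{m^2}.
$$
\qed\\

\noindent{\bf Proof of Theorem \ref{th:upper}.} If $N<24$, then $d\le11$, and the mean-square error is at most $d^2/N^2+q_N\le7d^2/N^2\le64d^{3/2}/N^2$.

Let $N\ge24$, $m=\lceil3N/4\rceil$ and $n\in\{N-2,N-1\}$. Then $n-m\ge N/8$ and $m-d\ge N/4$. Lemma \ref{lem:moments}(b) with $j=1$ gives $\E[\bR_m/(1-\bR_m)]\le d/(m-d)$. Apply Lemma \ref{lem:slope} to the algorithm \eqref{eq:conditional}, average over $\bU_m$, and use the Cauchy--Schwarz inequality:
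$$
\Delta_n\le\frac1{\sqrt{n-m}}\,\E\left[\bR_m\sqrt{\frac{\bR_m}{1-\bR_m}}\right]
\le\sqrt{\frac8N\cdot\frac{6d^2}{m^2}\cdot\frac d{m-d}}\le\frac{19\,d^{3/2}}{N^2}.
$$
Lemma \ref{lem:loo} now bounds the mean-square error by $(d+57d^{3/2})/N^2$, which proves \eqref{eq:mse}.

By Markov's inequality, the error exceeds $8d^{3/4}/(N\sqrt\delta)$ with probability at most $\delta$. Since $\bs s\le d$, Lemma \ref{lem:moments}(c) shows that it exceeds $8d/N$ with probability at most $e^{-d}\le\delta$. Using whichever threshold is smaller gives \eqref{eq:interval}. \qed\\

\noindent{\bf Proof of the upper bound in Theorem \ref{th:dimension}.} The claim is trivial for $N<4$, so let $N\ge4$ and $n\in\{N-2,N-1\}$. For each of the $2D$ faces $f$ of the box of $\bU_n$, let $\bs\pi_f$ be the probability of the open half-space beyond it. If $F$ is the distribution function of a real random variable $\bs X$, then $\Pr\{F(\bs X)<1-t\}\le1-t$ for $t\in[0,1]$. Hence $\Pr\{\bs\pi_f>t\}\le e^{-nt}$ for $t\ge0$. For $L\ge0$, integration gives
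$$
\E\big[\bs\pi_f^2\,\mathbf 1\{\bs\pi_f>L/n\}\big]\le\frac{(L^2+2L+2)e^{-L}}{n^2}\le\frac{8e^{-L/2}}{n^2}.
$$
On the event in \eqref{eq:Delta}, $\by'$ lies beyond some face. Let $f$ be the first such face in a fixed order. Then $\by$ must also lie beyond $f$. Splitting according to whether $\bs\pi_f\le L/n$, we obtain
$$
\Delta_n\le\frac Ln+\frac{16De^{-L/2}}{n^2}.
$$
With $L=2\ln(eD/N)$ and $n\ge N/2$, this is at most $28\ln(eD/N)/N$. By Lemma \ref{lem:loo}, the mean-square error is at most $85\ln(eD/N)/N$, and Markov's inequality concludes the proof. \qed

\subsection{Lower bounds}

We choose the distribution at random, in such a way that the risk remains uncertain given the whole training set. Some coordinates vanish identically. Others equal one so rarely that they may vanish on all the training examples. The data do not tell these two kinds of vanishing coordinates apart.

Fix an integer $M$ and a number $0<w\le1/M$. Draw independent \emph{labels} $\bs\beta_1,\ldots,\bs\beta_N$ from $\{0,1,\ldots,M\}$, where each nonzero value has probability $w$. Let $\bnu$ be the number of distinct nonzero labels drawn.

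\begin{lemma}
\label{lem:hidden}
Let $1/M\le a\le2^{-20}$, $n_0\ge0$ and $D\ge D_0:=\lfloor e^{an_0}/(8a)\rfloor$. Let $E$ be the event that the label $0$ is drawn, $\bnu\le M/2$, and $n_0\le\bnu\le n_0+1/a$. For every estimator of the risk of $\abox^D$, there is a distribution on at most $M+1$ points of $\{0,1\}^D$ under which
$$
\Pr\big\{|\bT-\bR_N|>2^{-10}wM\sqrt a\big\}\ge\tfrac12\Pr(E).
$$
\qedstar
\end{lemma}
{\bf Proof.} All coordinates after the first $D_0$ are set to zero and ignored. Note that $D_0\ge2^{17}$.

\emph{The random distribution.} For $1\le i\le D_0$ and $1\le j\le M$, take independent bits $\bs\omega_i$ and $\bs\xi_{j,i}$, independent of the labels, with
$$
\Pr\{\bs\omega_i=0\}=\tfrac12,\qquad\Pr\{\bs\xi_{j,i}=0\}=e^{-a}.
$$
Let $\bs v_0=0$, let $\bs v_j$ have coordinates $\bs\omega_i\bs\xi_{j,i}$, and put $\bz_t=\bs v_{\bs\beta_t}$. Given the bits, the examples are independent with a common distribution on at most $M+1$ points. It suffices to prove the claimed inequality on average over the bits.

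\emph{The conditional law of the risk.} Call coordinate $i$ \emph{silent} if it is zero in all training examples, and let $\bV$ be the number of silent coordinates. Every $i$ with $\bs\omega_i=0$ is silent. By Chebyshev's inequality, the event $G=E\cap\{\bV\ge0.4D_0\}$ satisfies
$$
\Pr(G)\ge(1-25/D_0)\Pr(E)\ge0.99\,\Pr(E).
$$
From now on, condition on labels and examples for which $G$ holds.

Different coordinates are independent given the labels. By Bayes' rule, the bits $\bs\omega_i$ of the silent coordinates are thus conditionally independent, and each equals one with probability
$$
\bs p=\frac{e^{-a\bnu}}{1+e^{-a\bnu}}\le\frac12 .
$$
The number $\bLam$ of silent coordinates with $\bs\omega_i=1$ has conditional law $\Bin(\bV,\bs p)$. On $G$ we have $\frac12e^{-an_0-1}\le\bs p\le e^{-an_0}$ and $0.4D_0\le\bV\le D_0$. Since $D_0\ge0.99\,e^{an_0}/(8a)$, it follows that
\begin{equation}
\label{eq:critical}
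\frac1{128}\le a\bV\bs p\le\frac18 .
\end{equation}
By \eqref{eq:binomial}, therefore,
\begin{equation}
\label{eq:spread}
\text{each value of }\bLam\text{ has conditional probability at most }16\sqrt a .
\end{equation}

The origin has been observed, so the box has side $\{0\}$ in the silent coordinates and $[0,1]$ in the others. Let $\bs u=M-\bnu\ge M/2$ be the number of unseen labels, and let $\bY$ be the number of these whose point lies in the box. Then
$$
\bR_N=w(\bs u-\bY).
$$
The bits $\bs\xi_{j,i}$ of unseen labels are unaffected by the conditioning. Given also $\bLam$, the law of $\bY$ is therefore $\Bin(\bs u,e^{-a\bLam})$. We may thus represent $\bY$ as $\bY(a\bLam)$, where $\bY(\tau)$ counts how many of $\bs u$ independent standard exponential variables exceed $\tau$, and the process $\bY(\cdot)$ is independent of $\bLam$.

\emph{Anti-concentration.} Markov's inequality and \eqref{eq:critical} show that $\bY<\bs u/2$ has conditional probability at most $2a\bV\bs p\le1/4$.

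Put $x=2^{-10}M\sqrt a$. The value of $\bT$ is fixed by the conditioning. If $|\bT-\bR_N|\le wx$ and $\bY\ge\bs u/2$, then $\bY$ belongs to a fixed set $I$ of at most $2x+1$ consecutive integers, all at least $M/4$. The process $\bY(\cdot)$ is nonincreasing and spends an expected time $1/y$ at each level $y\in\{1,\ldots,\bs u\}$. So $\{\tau:\bY(\tau)\in I\}$ is an interval with expected length at most $4(2x+1)/M$. The expected number of multiples of $a$ in it is at most
$$
1+\frac{4(2x+1)}{aM}\le5+\frac{2^{-7}}{\sqrt a}.
$$
By \eqref{eq:spread} and independence, $\bY(a\bLam)\in I$ has conditional probability at most $80\sqrt a+1/8<0.21$.

Altogether, $|\bT-\bR_N|>wx$ has conditional probability at least $0.54$ on $G$. Since $0.54\cdot0.99>1/2$, the lemma follows. \qed\\

Two elementary observations complete the preparation.

First, suppose that $w=1/(4N)$ and $M\le N/2$. The indicators that the various nonzero labels are drawn are pairwise negatively correlated, because $(1-2w)^N\le(1-w)^{2N}$. Consequently,
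\begin{equation}
\label{eq:nu}
\mathrm{Var}[\bnu]\le\E[\bnu]\le M/4 .
\end{equation}

Second, for $d\ge2$, $D\ge1$ and $\delta\le0.4$,
\begin{equation}
\label{eq:twopoint}
\acc_{N,\delta}(\abox^D,d)\ge\frac1{20N}.
\end{equation}
To see this, compare the point mass at the origin with the distribution obtained by moving mass $1/(10N)$ to another vertex. Under both, the sample consists only of the origin with probability at least $0.9$. On that sample the two risks are $0$ and $1/(10N)$.\\

\noindent{\bf Proof of Theorem \ref{th:lower}.} Put $M=d-1$. If $M<2^{36}$, the result follows from \eqref{eq:twopoint} by taking $c$ small. Otherwise, let
$$
w=\frac1{4N},\qquad L=\left\lfloor\min\Big\{\frac{0.4}\delta,\ 2^{-18}\sqrt M\Big\}\right\rfloor\ge1,\qquad a=\frac L{4\sqrt M}.
$$
Then $1/M\le a\le2^{-20}$. By \eqref{eq:nu}, $|\bnu-\E[\bnu]|>2\sqrt M$ has probability at most $1/16$. The label $0$ is missed with probability at most $8^{-N}$. With probability at least $0.9$ neither happens, and then $\bnu\le M/2$.

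The remaining range of $\bnu$ is covered by $L$ intervals of length $1/a$ with nonnegative left endpoints. The left endpoint $n_0$ of one of them therefore gives $\Pr(E)\ge0.9/L$. Necessarily $n_0\le M/2$, so $D_0\le Me^{aM/2}\le2^d\le D$.

By Lemma \ref{lem:hidden}, for every estimator there is a distribution on at most $d$ points under which the error exceeds
$$
2^{-10}wM\sqrt a=2^{-13}\,\frac{M^{3/4}\sqrt L}{N}
$$
with probability at least $0.45/L>\delta$. Since $M\ge d/2$ and $L$ is at least half the minimum that defines it, this error has the required order. \qed\\

\noindent{\bf Proof of the lower bound in Theorem \ref{th:dimension}.} For $N<2^{20}$, use \eqref{eq:twopoint}. Otherwise, let $J=\min\{\ln(eD/N),2^{-20}N\}\ge1$, and take
$$
M=N^2,\qquad w=\frac{1-4/N}M,\qquad a=\frac JN,\qquad n_0=N-\frac1a .
$$
Then $D_0\le Ne^{J-1}/(8J)\le D$ and $\bnu\le N\le M/2$. Counting zero labels and repeated nonzero labels gives
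$$
\E[N-\bnu]\le4+\binom N2Mw^2\le4.5 .
$$
Hence $\Pr\{\bnu<n_0\}\le4.5a$. The label $0$ is missed with probability at most $e^{-4}$, so $\Pr(E)\ge0.9$. By Lemma \ref{lem:hidden}, under some distribution the error exceeds $2^{-10}(1-4/N)\sqrt{J/N}$ with probability at least $0.45>\delta$. \qed

\begin{remark}[On the origin of the exponent $3/4$]
The following informal account may help in reading Lemma \ref{lem:hidden}. Suppose that each nonzero coordinate equals one on about $J$ of the $d$ points in the support. The dimension is chosen so that of the order of $d/J$ such coordinates stay silent. Their number is uncertain by $\sqrt{d/J}$, and each adds about $J/N$ to the risk. The risk is therefore uncertain by $\sqrt{dJ}/N$.

This tuning of the dimension works only while the number of distinct observed points lies in a window of width $d/J$, and that number fluctuates by $\sqrt d$. For $J\ge\sqrt d$, the construction thus succeeds with probability of order $\sqrt d/J$. Setting this equal to $\delta$ gives $d^{3/4}/(N\sqrt\delta)$. The same fluctuation drives Lemma \ref{lem:slope}, which is why the two bounds meet.

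The device of using exponentially many random subsets of size $\sqrt d$ of a $d$-point set is borrowed from Talagrand's random monotone function, \cite{Tal96}. That function shows that increasing sets can have a boundary as large as binomial anti-concentration permits. \qedstar
\end{remark}

\appendix

\section{The largest binomial probability}
\label{app:binomial}

For $|t|\le\pi$,
$$
|1-p+pe^{\mathrm it}|^2=1-4p(1-p)\sin^2(t/2)\le e^{-4p(1-p)t^2/\pi^2}.
$$
By Fourier inversion, every value of $\Bin(n,p)$ has probability at most
$$
\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2np(1-p)t^2/\pi^2}\,\mathrm dt=\sqrt{\frac{\pi}{8np(1-p)}} .
$$
This proves \eqref{eq:binomial}.

\section{Proof of Theorem \ref{th:span}}
\label{app:span}

The argument adapts polynomial secret sharing, \cite{Sha79}, and is related to the examples with linear functions in \cite{GNSW23}.

Let $\bs g$ be a polynomial of degree at most $d-2$ with independent standard Gaussian coefficients. Fix $\eta\ge0$ and put $\alpha=(d-1)/N$. An example is the origin with probability $1-\alpha$. Otherwise it is
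$$
\big(1,\ \bs x,\ \ldots,\ \bs x^{d-2},\ \bs g(\bs x)+\eta\,\bs x^{d-1}\big),
$$
where $\bs x$ is uniform on $[0,1]$.

Let $E$ be the event that exactly $d-1$ training examples are nonzero. The number of nonzero examples is binomial with mean and mode $d-1$ and variance at most $d$. By Chebyshev's inequality, at most $4\sqrt d+1$ values carry probability at least $3/4$. So $\Pr(E)\ge0.15/\sqrt d$.

For $d$ distinct values of $x$, the determinant of the vectors above is $\eta$ times a nonzero Vandermonde determinant, and any $d-1$ of them are linearly independent. Hence, almost surely on $E$, the risk is $0$ if $\eta=0$, and is $\alpha$ if $\eta>0$.

Given $E$ and the observed values $\bs x_i$, the last coordinates of the nonzero examples form a nondegenerate Gaussian vector. Changing $\eta$ only shifts its mean, by $\eta(\bs x_i^{d-1})_i$. By dominated convergence, the law of the training set given $E$ converges in total variation, as $\eta\to0$, to its law for $\eta=0$.

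Choose $\eta>0$ so that this distance is at most $1/2$. Then, for any estimator,
$$
\Pr_0\{\bT\ge\alpha/2\mid E\}+\Pr_\eta\{\bT<\alpha/2\mid E\}\ge\tfrac12 .
$$
In one of the two models, the error is thus at least $\alpha/2\ge d/(4N)$ with probability at least $\Pr(E)/4>1/(30\sqrt d)$. The same holds for some fixed realization of $\bs g$. The matching upper bound on the mean-square error is \eqref{eq:mse}. \qed

\section{Proof of Theorem \ref{th:enum}}
\label{app:enum}

The upper bound is Lemma \ref{lem:moments}(c). For the lower bound, put $M=d-1$. The argument for \eqref{eq:twopoint}, with the examples $\emptyset$ and $\{1\}$, covers $M<2000$. So let $M\ge2000$, and draw labels as in Section \ref{sec:proofs} with $w=1/(4N)$.

Split an initial segment of the positive integers into consecutive blocks $t=0,\ldots,M$, where block $t$ has $2^t+4^t$ elements. Independently, declare each integer in block $t$ \emph{light} with probability $2^t/(2^t+4^t)$, and \emph{heavy} otherwise. Let $\bs v_0=\emptyset$. For $j=1,\ldots,M$, include each light integer in $\bs v_j$ with probability $1/2$ and each heavy one with probability $3/4$, all independently. The training examples are $\bs v_{\bs\beta_1},\ldots,\bs v_{\bs\beta_N}$. Every realization of the sets $\bs v_j$ defines a distribution on at most $d$ points.

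By \eqref{eq:nu}, $\bnu\le M/2$ with probability at least $1-4/M$. Condition on labels for which this holds. Call an integer \emph{silent} if it belongs to no training example, so that the algorithm selects the first silent integer. Integers are silent independently, and the expected number of silent ones in block $t$ is $2^{t-\bnu}+4^{t-\bnu}$.

The probability that some block $t\le\bnu-3$ contains a silent integer is at most $\sum_{j\ge3}(2^{-j}+4^{-j})=13/48$. The probability that block $\bnu+2$ contains none is at most $e^{-20}$. With probability at least $0.72$, the selected integer thus lies in a block with $|t-\bnu|\le2$.

Condition further on examples for which this occurs. The odds that the selected integer is light rather than heavy are $2^{t-\bnu}:4^{t-\bnu}$, so each type has probability at least $1/5$. Let $\bs u=M-\bnu\ge M/2$. Given the type, $\bR_N/w$ has law $\Bin(\bs u,1/2)$ or $\Bin(\bs u,3/4)$, respectively.

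The number $\bT/w$ is at distance at least $\bs u/8$ from one of the two means. For the corresponding type, Chebyshev's inequality places $\bR_N/w$ at distance less than $\bs u/16$ from its mean with probability at least $1-128/M$. The error therefore exceeds $w\bs u/16\ge M/(128N)$ with overall probability at least
$$
\Big(1-\frac4M\Big)\cdot0.72\cdot\frac15\cdot\Big(1-\frac{128}M\Big)>\frac18 .
$$
The same holds for some fixed realization of the sets $\bs v_j$. \qed

\end{document}
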